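# FINITE-SAMPLE EXACTNESS OF PENALIZED TRANSITION ESTIMATES USING PEARSON'S STATISTIC

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A graph penalty lets neighboring states pool their transition data, but the penalized likelihood estimate has no closed form. The theory of gradient penalized latent dynamics replaces it by one Newton step and uses self-concordance to bound the error by $c\,\delta^2$ when the decrement $\delta$ is below $1/4$. We prove this bound directly from the first-order conditions. The linearization remainder is nonnegative in every coordinate, so its norm is at most its weighted sum. That sum is Pearson's statistic, which the first-order conditions already control. The proof needs no third derivatives, no comparison of Hessians and no preliminary localization of the minimizer. It gives $\delta^2/(1-\delta)$ for every $\delta<1$, and hence $c=4/3$, which is the best possible constant.

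## 1 INTRODUCTION

A transition law estimated from few visits can be improved by penalizing differences between neighboring states (Sonigra & Kumar, 2026). Anonymous (2026) analyzes this estimator through a quadratic surrogate. Theorem 1 of that paper, *self-concordant finite-sample exactness*, bounds the distance between the surrogate's solution and the penalized estimate. We take it as the paper's main theorem, since it ties the analysis to the likelihood; the other theorems adapt standard ridge, simulation-lemma and splitting arguments.

The original proof is short only because it cites the local theory of Newton's method (Nesterov, 2018). After verifying self-concordance, it needs the decrement to contract, the decrement to control distance, and the local norms at two points to be comparable. We replace all of these by one observation: a sum of squares of nonnegative numbers is at most the square of their sum.

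**Contributions.** There are two.

1. **A direct proof** (Section 3). Whereas earlier arguments estimate the decrement at the new point (Roos & Vial, 1992; Nesterov, 2018) or control a Taylor remainder on a neighborhood (Renegar, 2001; Spokoiny, 2025), we compare the exact remainder with a term of the optimality condition. The comparison holds at every distance, and the proof uses a single norm.
2. **The optimal bound** (Section 4). The argument extends the range from $\delta<1/4$ to $\delta<1$, and a two-state example shows that its conclusion is sharp. With inequalities as optimality conditions, it also covers estimates that leave the observed support, a case the original theorem excludes.

Earlier proofs are compared in Appendix A.

## 2 THE PENALIZED ESTIMATE AND ITS NEWTON STEP

**The objective.** Fix an action. Let $c_{s,s'}$ be the integer transition counts, assume $n_s:=\sum_{s'}c_{s,s'}\ge1$ for every state, and let $p_{s,s'}:=c_{s,s'}/n_s$ be the maximum-likelihood estimate. The index $i=(s,s')$ always ranges over the *observed* pairs, those with $c_i\ge1$. Let $L_0$ be the symmetric positive semidefinite graph Laplacian, let $\lambda\ge0$, and put $A:=2\lambda L_0$. With $\langle\cdot,\cdot\rangle$ the Frobenius inner product, the objective is

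$$F(\Theta)=-\sum_i c_i\log\Theta_i+\tfrac12\langle\Theta,A\Theta\rangle . \tag{1}$$

The *observed-support face* consists of the stochastic matrices that vanish off the observed pairs. Its tangent space $\mathcal T$ consists of the matrices that vanish off those pairs and have zero row sums.

On this compact face $F$ is lower semicontinuous, finite at $p$, strictly convex where finite, and $+\infty$ when an observed entry is zero. It therefore has a unique minimizer $\hat P^{\mathcal O}_\lambda$. The observed entries of the minimizer are positive, so the derivative of $F$ there vanishes along $\mathcal T$.

**The Fisher norm.** The Hessian $H$ of the likelihood term at $p$ defines

$$\langle a,b\rangle_H:=\sum_i\frac{c_i\,a_ib_i}{p_i^2},\qquad 
\delta:=\|2\lambda L_0p\|_{H^{-1},\mathcal T}=\max_{h\in\mathcal T,\ \|h\|_H\le1}|\langle Ap,h\rangle| . \tag{2}$$

By Cauchy–Schwarz, $\delta^2\le4\lambda^2\|L_0p\|_{H^{-1}}^2$.

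**The smoother.** The likelihood term has zero derivative along $\mathcal T$ at $p$, because

$$\sum_i\frac{c_ih_i}{p_i}=\sum_s n_s\sum_{s'}h_{s,s'}=0\qquad(h\in\mathcal T). \tag{3}$$

The face-constrained Newton step $\hat\theta^c_\lambda$ minimizes the second-order expansion of $F$ at $p$ over $p+\mathcal T$. By (3) it is the graph-ridge smoother

$$\hat\theta^c_\lambda=\arg\min_{\Theta\in p+\mathcal T}\ \tfrac12\|\Theta-p\|_H^2+\tfrac12\langle\Theta,A\Theta\rangle . \tag{4}$$

## 3 BOUNDING THE REMAINDER BY PEARSON'S STATISTIC

**Theorem 1** (Finite-sample exactness)**.** *If $\delta<1$, then*

$$\big\|\hat P^{\mathcal O}_\lambda-\hat\theta^c_\lambda\big\|_H\le\frac{\delta^2}{1-\delta}.$$

*In particular, the distance is at most $\frac43\delta^2$ when $\delta<\frac14$.*

*Proof.* Write $P:=\hat P^{\mathcal O}_\lambda=p+u$ and $\hat\theta^c_\lambda=p+v$, so that $u,v\in\mathcal T$. Put $r_i:=u_i^2/P_i\ge0$. Then

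$$\frac1{p_i}-\frac1{P_i}=\frac{u_i}{p_iP_i}=\frac{u_i-r_i}{p_i^2}. \tag{5}$$

*Step 1: the first-order conditions.* For every $h\in\mathcal T$,

$$\langle v,h\rangle_H+\langle Av,h\rangle=-\langle Ap,h\rangle, \tag{6}$$

$$\langle u-r,h\rangle_H+\langle Au,h\rangle=-\langle Ap,h\rangle. \tag{7}$$

Equation (6) is stationarity in (4). For (7), add (3) to the stationarity condition $-\sum_ic_ih_i/P_i+\langle AP,h\rangle=0$ and apply (5).

*Step 2: three test directions.* Take $h=v$ in (6), $h=u$ in (7), and $h=u-v$ in (7) minus (6). Each time, drop the term $\langle Ah,h\rangle\ge0$ on the left. By (2) and Cauchy–Schwarz,

$$\|v\|_H\le\delta,\qquad \langle u-r,u\rangle_H\le\delta\|u\|_H,\qquad \|u-v\|_H\le\|r\|_H . \tag{8}$$

*Step 3: the remainder is at most its sum.* Since $c_i\ge1$ and $r_i\ge0$,

$$\|r\|_H=\Big(\sum_i c_i\frac{r_i^2}{p_i^2}\Big)^{1/2}\le\sum_i\frac{c_ir_i}{p_i}=\sum_i\frac{c_iu_i^2}{p_iP_i}=\langle u-r,u\rangle_H , \tag{9}$$

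where the last equality is (5). Combining (8) and (9),

$$\|u-v\|_H\le\|r\|_H\le\delta\|u\|_H\le\delta\big(\delta+\|u-v\|_H\big).$$

Rearranging proves the theorem. □

**Why no localization is needed.** The sum in (9) equals $\sum_i(c_i-n_sP_i)^2/(n_sP_i)$, Pearson's statistic for the counts against the fitted law. It is both the weighted sum of the remainder and the likelihood term of (7) at $h=u$. Neither fact requires $P$ to be near $p$, and the hypothesis $\delta<1$ is used only in the final division.

**Remark 1** (The full Hessian)**.** Definition (2) follows Anonymous (2026) in using the likelihood Hessian. The usual Newton decrement of $F$ is $\nu:=\|v\|_M$, where $\langle a,b\rangle_M:=\langle a,b\rangle_H+\langle Aa,b\rangle$, and (6) gives $\nu\le\delta$. The proof covers this convention too. Keeping the dropped term in the third test gives $\|u-v\|_M\le\|r\|_H$. By (9), (7) and (6),

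$$\|r\|_H\le-\langle Ap,u\rangle=\langle v,u\rangle_M\le\nu\big(\nu+\|u-v\|_M\big).$$

Hence $\|u-v\|_M\le\nu^2/(1-\nu)$ whenever $\nu<1$.

## 4 CONSEQUENCES OF THE BOUND

Appendix B proves the three results below. Theorem 1 depends on none of them.

### 4.1 FROM DISTANCE TO BIAS AND VARIANCE

The original theorem ends by saying that bias–variance statements pass from the smoother to the penalized estimate up to $O(\delta^2)$. The following is a precise form of that clause. Fix the totals $n_s$, put $T:=\sum_sn_s$, and use the visitation norm $\|h\|_\mu^2:=\sum_s(n_s/T)\sum_{s'}h_{s,s'}^2$.

**Corollary 1** (Transfer of bias and variance)**.** *Let the counts have any distribution with these totals, and let $P^\star$ be a fixed matrix. Each of*

$$\|\mathbb EZ-P^\star\|_\mu,\qquad\big(\mathbb E\|Z-\mathbb EZ\|_\mu^2\big)^{1/2},\qquad\big(\mathbb E\|Z-P^\star\|_\mu^2\big)^{1/2}$$

*differs between $Z=\hat P^{\mathcal O}_\lambda$ and $Z=\hat\theta^c_\lambda$ by at most $8(\mathbb E\delta^4)^{1/2}$. If $\delta<\frac14$ almost surely, the difference is at most $\frac43(\mathbb E\delta^4/T)^{1/2}$. The same bounds hold for each column.*

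### 4.2 CAN THE CONSTANT BE IMPROVED?

**Proposition 1** (Sharpness)**.** *For every $d\in(0,1]$ there is a sequence of two-state problems in which $\delta$ increases strictly to $d$ and $\|\hat P^{\mathcal O}_\lambda-\hat\theta^c_\lambda\|_H\to d^2/(1-d)$, the limit being $+\infty$ when $d=1$.*

Taking $d=1/4$ shows that $4/3$ is the least constant valid on the original range. Taking $d=1$ shows that no bound $c\,\delta^2$ holds on all of $\delta<1$.

### 4.3 LEAVING THE OBSERVED SUPPORT

A minimizer $\hat P_\lambda$ of (1) over all stochastic matrices may put mass on unobserved pairs. The relevant directions then form the cone

$$\mathcal C:=\{h:\ h\mathbf 1=0,\ \ h_{s,s'}\ge0\text{ whenever }c_{s,s'}=0\}.$$

On general matrices, $\|\cdot\|_H$ and $\|\cdot\|_M$ are seminorms. With $g:=\nabla F(p)$, define

$$\bar v\in\arg\min_{h\in\mathcal C}\ \langle g,h\rangle+\tfrac12\|h\|_M^2,\qquad\bar\delta:=\max_{h\in\mathcal C,\ \|h\|_H\le1}-\langle g,h\rangle .$$

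**Proposition 2** (The full product of simplices)**.** *Both extrema are attained, and*

$$\bar\delta\le4\lambda\Big(\sum_s\|(L_0p)_{s,\cdot}\|_\infty^2/n_s\Big)^{1/2}.$$

*If $\bar\delta<1$, then $\|\hat P_\lambda-(p+\bar v)\|_M\le\bar\delta^2/(1-\bar\delta)$.*

## 5 SCOPE AND LIMITATIONS

The proof uses the sign of the remainder for the logarithm. It applies to any symmetric positive semidefinite $A$, but it makes no claim about general self-concordant functions. The step in Proposition 2 solves a quadratic program with sign constraints, so linear-smoother formulas do not apply to it.

The smoother in Corollary 1 is the Newton step (4), which is the object in the original inequality. Anonymous (2026, Lemma 1) also defines an unconstrained column smoother $S_\lambda=(W_F+2\lambda L_0)^{-1}W_F$, where $W_F$ is the inverse covariance of the empirical column. The transfer clause is false if read as referring to $S_\lambda$.

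To see this, take two states joined by a unit edge, each visited once, with both true rows equal to $(\frac12,\frac12)$. For every sample $\mathcal T=\{0\}$, so $\delta=0$ and $\hat P^{\mathcal O}_\lambda=p$. Each column of $p$ has mean squared $\mu$-error $\frac14$. On the other hand $W_F=4I$, so $S_\lambda$ fixes constants and has second eigenvalue $(1+\lambda)^{-1}$. Its mean squared error is $\frac18\big(1+(1+\lambda)^{-2}\big)$, which differs from $\frac14$ at first order in $\lambda$.

## 6 CONCLUSION

For a multinomial likelihood with a convex quadratic penalty, the error of one Newton step is at most Pearson's statistic, and stationarity bounds that statistic by $\delta$ times the displacement of the estimate. The triangle inequality then gives finite-sample exactness with the optimal bound $\delta^2/(1-\delta)$.

## REFERENCES

Anonymous. Sample efficient world models using gradient penalized latent dynamics. Submitted to ICLR 2027, 2026.

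Kurt M. Anstreicher, Dick den Hertog, Cornelis Roos, and Tamás Terlaky. A long-step barrier method for convex quadratic programming. *Algorithmica*, 10:365–382, 1993.

Francis Bach. Self-concordant analysis for logistic regression. *Electronic Journal of Statistics*, 4:384–414, 2010.

Heinz H. Bauschke and Patrick L. Combettes. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*. Springer, 2nd edition, 2017.

Roland Hildebrand. Optimal step length for the Newton method near the minimum of a self-concordant function. arXiv:2003.08650, 2020.

Yurii Nesterov. *Lectures on Convex Optimization*. Springer, 2nd edition, 2018.

Yurii Nesterov and Arkadii Nemirovskii. *Interior-Point Polynomial Algorithms in Convex Programming*. SIAM, 1994.

Frank Permenter. Log-domain interior-point methods for convex quadratic programming. arXiv:2212.02294, 2022.

James Renegar. *A Mathematical View of Interior-Point Methods in Convex Optimization*. SIAM, 2001.

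Cornelis Roos and Jean-Philippe Vial. A polynomial method of approximate centers for linear programming. *Mathematical Programming*, 54:295–305, 1992.

Romil V. Sonigra and P. R. Kumar. Dreaming smoothly and sample efficiently with gradient penalized latent dynamics. arXiv:2605.23089, 2026.

Vladimir Spokoiny. Sharp bounds in perturbed smooth optimization. arXiv:2505.02002, 2025.

## A EXTENDED RELATED WORK

**Self-concordance.** A quadratic bound on the error of one Newton step is classical in the theory of Nesterov & Nemirovskii (1994). The closest general statement is in Renegar (2001, §2.2), which bounds that error in the local norm of the starting point when the decrement is at most $1/4$. Bach (2010) describes the route through the next decrement and adapts it to transfer least-squares results to logistic regression. Spokoiny (2025) treats quadratic penalization under local higher-order smoothness. Hildebrand (2020) determines the worst-case next decrement, a different quantity from the distance studied here.

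**The shortest standard routes.** The original proof can already be shortened with textbook tools. Put $\rho:=\|u\|_H$. The standard estimates $\langle u-r,u\rangle_H\ge\rho^2/(1+\rho)$ and, for $\rho<1$, $\|r\|_H\le\rho^2/(1-\rho)$ first localize the minimizer and then bound the remainder. Inequality (9) replaces both. It is not a consequence of them, since $\rho^2/(1-\rho)>\rho^2/(1+\rho)$ for $0<\rho<1$.

| Route | Nonlinear estimates required | Bound | Range |
|---|---|---|---|
| Through the next decrement | contraction; distance from decrement; change of norm | $\frac{\delta^2}{(1-\delta)(1-2\delta)}$ | $\delta<\frac12$ |
| Localize, then expand | gradient growth; remainder on a ball | $\frac{\delta^2}{(1-\delta)(1-2\delta)}$ | $\delta<\frac12$ |
| Section 3 | inequality (9) | $\frac{\delta^2}{1-\delta}$ | $\delta<1$ |

**Elementary barrier arguments.** Bounding the Euclidean norm of a vector of squares by its sum is a familiar interior-point device. It appears in the quadratic-convergence proof of Roos & Vial (1992); see Anstreicher et al. (1993) for convex quadratic objectives. There it controls the next proximity measure, and the distance to the minimizer requires a further argument. Permenter (2022) analyzes a log-domain Newton method through a divergence from the exact central point, which is close in spirit to the use of Pearson's statistic here. The third test in Step 2 is the usual proof that a resolvent is nonexpansive (Bauschke & Combettes, 2017).

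We borrow these devices. The step we have not seen elsewhere is to apply the sum-of-squares bound to the remainder at the exact minimizer, where the resulting sum is itself a term of the optimality condition.

## B PROOFS AND DERIVATIONS

### B.1 BIAS AND VARIANCE

*Proof of Corollary 1.* Since $c_i/p_i^2=n_s/p_i\ge n_s$, every $h\in\mathcal T$ satisfies $\|h\|_\mu\le\|h\|_H/\sqrt T$. Theorem 1 therefore bounds $\|u-v\|_\mu$ by $\frac43\delta^2/\sqrt T$ when $\delta<\frac14$, and by $2\delta^2$ when $\delta\le\frac12$.

Suppose $\delta>\frac12$. The rows of $P$ and $p$ are probability vectors, so $\|u\|_\mu\le\sqrt2$. The inequalities (8) hold for every $\delta$, so $\|v\|_\mu\le\delta$. Thus $\|u-v\|_\mu\le\sqrt2+\delta\le8\delta^2$.

Expectation and centering are contractions for the norm $(\mathbb E\|\cdot\|_\mu^2)^{1/2}$. By the triangle inequality, each of the three quantities changes by at most $(\mathbb E\|u-v\|_\mu^2)^{1/2}$. Restriction to a column is also a contraction. □

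### B.2 SHARPNESS

*Proof of Proposition 1.* Join two states by a unit edge. Give them counts $(1,n-1)$ and $(1,0)$ with $n\ge2$, and set $\lambda=dn/4$. On the face the rows are $(t,1-t)$ and $(1,0)$, and

$$F(t)=-\log t-(n-1)\log(1-t)+\tfrac{dn}{2}(1-t)^2 .$$

At the maximum-likelihood point $t=1/n$, the likelihood curvature is $H_n=n^3/(n-1)$ and $F'(1/n)=-d(n-1)$. Hence $\delta=d(1-1/n)^{3/2}$, which increases strictly to $d$. The Newton point is

$$t_n^{\mathrm N}=\frac1n+\frac{d(n-1)}{H_n+dn},\qquad\text{so}\qquad n\,t_n^{\mathrm N}\to1+d .$$

For each fixed $z>0$,

$$\frac1nF'(z/n)=-\frac1z+\frac{n-1}{n-z}-d\Big(1-\frac zn\Big)\to1-d-\frac1z .$$

Because $F'$ is increasing, the minimizer $t_n^\star$ satisfies $nt_n^\star\to1/(1-d)$ if $d<1$, and $nt_n^\star\to\infty$ if $d=1$. Finally $\sqrt{H_n}/n\to1$, so

$$\sqrt{H_n}\,\big|t_n^\star-t_n^{\mathrm N}\big|\to\frac1{1-d}-(1+d)=\frac{d^2}{1-d}.\qquad\square$$

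### B.3 THE FULL PRODUCT OF SIMPLICES

*Proof of Proposition 2. Step 1: the extrema exist.* Let $h\in\mathcal C$, and let $\mathcal O_s$ be the observed successors of $s$. The unobserved entries of row $s$ are nonnegative and sum to $-\sum_{s'\in\mathcal O_s}h_{s,s'}$. By Cauchy–Schwarz,

$$\|h_{s,\cdot}\|_1\le2\sum_{s'\in\mathcal O_s}|h_{s,s'}|\le\frac2{\sqrt{n_s}}\Big(\sum_{s'\in\mathcal O_s}\frac{n_sh_{s,s'}^2}{p_{s,s'}}\Big)^{1/2}. \tag{10}$$

So on the closed cone $\mathcal C$, $\|h\|_H$ dominates a positive multiple of the Frobenius norm, and both extrema are attained. Moreover,

$$-\langle g,h\rangle=\sum_sn_s\sum_{s'\in\mathcal O_s}h_{s,s'}-\langle Ap,h\rangle\le\sum_s\|(Ap)_{s,\cdot}\|_\infty\|h_{s,\cdot}\|_1 .$$

Applying (10) and Cauchy–Schwarz over $s$ gives the bound on $\bar\delta$.

*Step 2: the same three tests.* Set $F=+\infty$ when an observed entry is nonpositive. The points of $p+\mathcal C$ where $F$ is finite are exactly the stochastic matrices with positive observed entries. Hence $u:=\hat P_\lambda-p$ minimizes $F(p+\cdot)$ over $\mathcal C$. Define $r$ as before, with $P=\hat P_\lambda$. By (5), the first-order conditions say that for all $h\in\mathcal C$,

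$$\langle\bar v,h-\bar v\rangle_H+\langle g+A\bar v,h-\bar v\rangle\ge0,\qquad
\langle u-r,h-u\rangle_H+\langle g+Au,h-u\rangle\ge0 .$$

Taking $h=0$ gives $\|\bar v\|_H\le\bar\delta$ and $\langle u-r,u\rangle_H\le\bar\delta\|u\|_H$. Taking $h=u$ in the first, $h=\bar v$ in the second, and adding gives

$$\|u-\bar v\|_M^2\le\langle r,u-\bar v\rangle_H\le\|r\|_H\|u-\bar v\|_M .$$

Inequality (9) is unchanged. Therefore $\|u-\bar v\|_M\le\bar\delta\big(\bar\delta+\|u-\bar v\|_M\big)$, and rearranging completes the proof. □
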